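\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vp}{\mathcal{V}^{\mathrm{pub}}}

\begin{document}

\title{Mean Field LQG Games with a Backward Major Player:\\ A Critical Horizon for Full Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scalar linear-quadratic-Gaussian (LQG) large-population game in which the state of a committed major player solves a backward stochastic differential equation (BSDE). The driver is assumed to depend on the control but not on the martingale integrand. We ask whether the major player gains by keeping its noise private, although the minor players watch its state. There is a critical horizon $T^*\in(0,\infty]$, characterized by a Riccati inequality between two obstacles. If $T\le T^*$, full disclosure is optimal for every square-integrable terminal value. If $T>T^*$, it is strictly suboptimal for every Gaussian terminal value with deterministic, continuous and positive volatility. For such terminal values, the infimum over all policies, linear or not, is the value of a deterministic problem for the filtering variance, and it is approached by linear policies that communicate through the state alone. Examples show that $T^*$ can be arbitrarily small and that concealment can lower the cost by an arbitrarily large factor. The responses of the minor players form an $\epsilon$-Nash equilibrium.
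\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} describe large populations of small agents who interact through their state average. M. Huang \cite{H10} added a major player whose influence survives in the limit. J. Huang, Wang and Wu \cite{HWW} then let the state $x_0$ of this player solve a BSDE \cite{PP} with a random terminal target $\xi$, as for a government that must meet a future liability. In their model the Brownian motion $W_0$ represents the information of the major player, yet the strategies of the minor players also use it. We ask whether the major player wants to share it.

The backward dynamics make this a real question even when everyone sees $x_0$. The diffusion coefficient of a BSDE is determined by the planned control. The major player can therefore switch it off, leave $x_0$ unmoved by news about $\xi$, and absorb the news later. The minor players then cannot act on that news in advance. On the other hand, the later correction is costly, and $x_0(T)=\xi$ forces the target to become known in the end.

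Games with a partially observed major player or leader are studied in \cite{SC,SZS,ZS}, where the observation equation or the subfiltration is prescribed. The closest works to ours let the major player manage its information. Bergault, Cardaliaguet and Rainer \cite{BCR} proved that a relaxed optimal policy exists when the major player learns a finitely valued parameter at time zero. Bergault, Cardaliaguet and Yan \cite{BCY} solved a linear-quadratic broker model with small price impact, in which everything is revealed at one deterministic time. In both papers the secret is a single random variable and the control is observed. Here news arrives continuously, the control is hidden, and the signal is a controlled diffusion that enters the costs. In monetary economics, Fujiwara and Waki \cite{FW} showed that advance news can be harmful, and Fratrik \cite{Fr} gave an algorithm for commitment policies whose instrument also informs the public.

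For Gaussian persuasion with costless messages, one bounds the cost through covariances and then realizes the bound by linear signals; see Tamura \cite{Ta}, Sayin, Akyol and Ba\c{s}ar \cite{SAB}, and, in continuous time, Ball \cite{Ba}. We follow that plan. In related work, A\"id et al.\ \cite{ABCC} optimize over linear observation devices. Gu and Zhang \cite{GZ} control a filtration under a hypothesis that excludes the later use of withheld information.

We work in the scalar model of \cite{HWW}, with a driver that depends on the control and not on the martingale integrand. Our first result is a lower bound for the cost of every policy. It contains a term that costless persuasion lacks, namely the price of making the state react to old news. For Gaussian targets with deterministic, continuous and positive volatility the bound is exact (Theorem \ref{t1}). Our main result is a necessary and sufficient condition for the full-disclosure solution of \cite{HWW} to be optimal for all targets. The condition has the form $T\le T^*$, and when it fails, concealment is strictly better for every such Gaussian target (Theorem \ref{t2}).

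Section 2 sets up the game. Section 3 reduces the limiting problem to a deterministic one. Section 4 finds the critical horizon and gives examples. Section 5 returns to finite populations, and Section 6 lists what remains open.

\section{Problem formulation}

Fix $T>0$ and independent one-dimensional Brownian motions $W_0,W_1,\dots,W_N$. Let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration of $W_0$ alone. The major player $\mathcal A_0$ chooses a square-integrable $\mathbb F$-progressive control $u_0$. Its state solves
\begin{equation}\label{major}
dx_0=\big[A_0x_0+B_0u_0+C_0z_0\big]dt+z_0\,dW_0,\qquad x_0(T)=\xi\in L^2(\mathcal F_T).
\end{equation}
The minor player $\mathcal A_i$, $1\le i\le N$, has the state
\begin{equation}\label{minor}
dx_i=\big[Ax_i+Bu_i+Dx^{(N)}+\alpha x_0\big]dt+\sigma\,dW_i,\qquad x_i(0)=x_{i0},
\end{equation}
where $x^{(N)}=\frac1N\sum_{j=1}^Nx_j$. The cost functionals are
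\begin{align*}
J_0&=\frac12\E\Big\{\int_0^T\big[Q_0(x_0-x^{(N)})^2+R_0u_0^2\big]dt+H_0x_0^2(0)\Big\},\\
J_i&=\frac12\E\Big\{\int_0^T\big[Q(x_i-x^{(N)})^2+Ru_i^2\big]dt+Hx_i^2(T)\Big\}.
\end{align*}
All coefficients are real constants, with $Q_0,Q,H_0,H\ge0$ and $R_0,R>0$. We write
$$a=A+D,\qquad b=B^2/R,\qquad b_0=B_0^2/R_0.$$
The following assumptions are in force throughout.
\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d.\ and square integrable, have mean $x$, and are independent of the Brownian motions.
\item[(H2)] $B_0\ne0$ and $C_0=0$.
\end{description}
The private forecast of the target and its mean volatility are
$$M_t=\E[\xi|\mathcal F_t]=\E\xi+\int_0^t\chi\,dW_0,\qquad \zeta(t)=(\E\chi_t^2)^{1/2}.$$
Some statements need the further condition
\begin{description}
\item[(G)] $\chi=\zeta$ is deterministic, continuous and positive on $[0,T]$.
\end{description}

\begin{definition}
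A policy is a pair $\pi=(u_0,\mathbb G)$, where $u_0$ is a control and $\mathbb G=\{\mathcal G_t\}$ is a subfiltration of $\mathbb F$ that satisfies the usual conditions and makes $x_0$ adapted. The policy is silent if $\mathbb G$ is the usual augmentation of the filtration of $x_0$. It has full disclosure if $\mathbb G=\mathbb F$.
\end{definition}

Thus $\mathbb G$ contains the history of $x_0$ and any announcements. A minor player may use any square-integrable control that is progressive for
$$\mathcal H_t=\mathcal G_t\vee\sigma\{x_{j0},W_j(s):\ s\le t,\ 1\le j\le N\}.$$
In particular, it sees the states of all players.\\

\textbf{Problem (I).} The major player commits to a policy, which the minor players know. For each policy find an $\epsilon$-Nash response of the minor players, and minimize $J_0$ against this response.

\begin{remark}\emph{In \cite{HWW} the minor players observe $W_0$, and the offset in their feedback is recomputed whenever $u_0$ changes. The problem of the major player solved there is thus the case of full disclosure.}\end{remark}

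\section{The Limiting Problem and Its Deterministic Reduction}

When the adjoint equations of the minor players are averaged, the terms $Q(x_i-x^{(N)})$ cancel. This leads to the following equation for the mean field, which is justified in Section 5:
\begin{equation}\label{mf}
\dot{\bar x}=a\bar x-b\bar p+\alpha x_0,\qquad \bar x(0)=x,\qquad \bar p(t)=He^{A(T-t)}\E[\bar x(T)|\mathcal G_t].
\end{equation}

\begin{lemma}\label{l1}
For every policy, \eqref{mf} has a unique square-integrable $\mathbb G$-adapted solution. If $\alpha bH=0$, then $\bar x$ depends on the policy only through $x_0$.
\end{lemma}
{\it Proof.} The function
$$\Pi(t)=He^{(a+A)(T-t)}\Big(1+bH\int_t^Te^{(a+A)(T-v)}dv\Big)^{-1}$$
solves $\dot\Pi+(a+A)\Pi-b\Pi^2=0$, $\Pi(T)=H$. Put $\kappa=\bar p-\Pi\bar x$. The last condition in \eqref{mf} is equivalent to requiring that $\kappa(T)=0$ and that $d\kappa+[(A-b\Pi)\kappa+\alpha\Pi x_0]dt$ be the differential of a $\mathbb G$-martingale. This means
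$$\kappa(t)=\alpha\E\Big[\int_t^Te^{\int_t^v(A-b\Pi)}\Pi(v)x_0(v)dv\Big|\mathcal G_t\Big].$$
Then $\bar x$ is determined by $\dot{\bar x}=(a-b\Pi)\bar x-b\kappa+\alpha x_0$. If $\alpha bH=0$, then $b\kappa=0$. \hfill $\Box$\\

Let $\bar J_0(\pi)$ be $J_0$ with $x^{(N)}$ replaced by $\bar x$.\\

\textbf{Problem (II).} Find and compare
$$\mathcal V(\xi)=\inf_\pi\bar J_0(\pi)\qquad\text{and}\qquad\Vp(\xi)=\inf_{u_0}\bar J_0(u_0,\mathbb F).$$

The answer is expressed through a family of deterministic problems. For $s<T$, let $\Psi_s(z,y,r)$ be the minimum of $\int_s^T[Q_0(x_0-\bar x)^2+R_0u^2]dt$ over $u\in L^2(s,T)$, subject to
\begin{equation}\label{det}
\left\{\begin{aligned}
&\dot x_0=A_0x_0+B_0u,&&x_0(s)=z,\quad x_0(T)=r,\\
&\dot{\bar x}=a\bar x-bHe^{A(T-t)}\bar x(T)+\alpha x_0,\qquad&&\bar x(s)=y.
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{l2}
The minimizer is unique and linear in $(z,y,r)$, and $\Psi_s$ is a quadratic form that is continuous in $s<T$. We can write
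\begin{equation}\label{Phi}
\Phi_s(z,r):=\Psi_s(z,0,r)=V(s)r^2+K(s)\big(z-g(s)r\big)^2,\qquad U:=V+Kg^2,
\end{equation}
where $V\ge0$, $K>0$ and $g$ are continuous and depend on $(s,T)$ only through $T-s$. For $T-s\le1$,
\begin{equation}\label{near}
V(s)+|g(s)-1|\le C(T-s),\qquad C^{-1}\le(T-s)U(s)\le C.
\end{equation}
\end{lemma}
{\it Proof.} Solve the first equation backward from $r$, and the second as in Lemma \ref{l1}. The cost is then quadratic in $(u,y,r)$ and coercive in $u$. Since $B_0\ne0$, the condition $x_0(s)=z$ defines a closed hyperplane. This gives existence, uniqueness and linearity. After $[s,T]$ is rescaled to $[0,1]$, all the operators involved are norm continuous in $s$, so the minimizer and the minimum are continuous. Also $K(s)=\Phi_s(1,0)>0$, because $u=0$ is not feasible for these data. Completing the square gives \eqref{Phi}.

The choice $u=0$ gives $V(s)=\min_z\Phi_s(z,1)\le C(T-s)$. The optimal control for $(z,r)=(g(s),1)$ therefore has $L^1$ norm at most $C(T-s)$, which bounds $g-1$. Finally, $U(s)=\Phi_s(0,1)$. An affine $x_0$ gives its upper bound, and $1=\int_s^Te^{A_0(T-t)}B_0u\,dt$ gives its lower bound by the Cauchy--Schwarz inequality. \hfill $\Box$\\

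Thus $V(s)$ is the cost of a unit of news published at time $s$ when $x_0$ reacts by the best amount $g(s)$, and $U(s)$ is its cost when $x_0$ does not react. The mean trajectory contributes
$$v_0=\min_z\big\{\Psi_0(z,x,\E\xi)+H_0z^2\big\}.$$

For $q\ge0$ and $\rho>0$ define
\begin{equation}\label{h}
h_t(\rho,q)=\max_{0\le r\le\sqrt q}\ \frac{\rho r^2}{\rho+(r-\zeta(t))_+^2},\qquad h_t(0,q)=\min\{q,\zeta^2(t)\}.
\end{equation}
The fraction increases up to $r=\zeta+\rho/\zeta$, where it equals $\zeta^2+\rho$, and then decreases. Hence
$$\min\{q,\zeta^2\}\le h_t(\rho,q)\le\min\{q,\zeta^2+\rho\},$$
and $h_t$ is continuous on $[0,\infty)^2$.

A \emph{schedule} is a pair $(\tau,\mu)$, where $0<\tau<T$ and $\mu$ is a positive measure on $(0,\tau]$ such that
$$\Sigma(t):=\int_0^t\zeta^2dv-\mu((0,t])\ge0,\qquad t\le\tau.$$
Here $\mu$ records the variance that is released, $\Sigma$ is the variance still secret, and the remainder is released at $\tau$. Let $q$ be the density of the absolutely continuous part of $\mu$, and put
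\begin{equation}\label{I}
I(\tau,\mu)=\int_{(0,\tau]}U\,d\mu-\int_0^\tau Kg^2\,h_t(b_0K\Sigma,q)\,dt+U(\tau)\Sigma(\tau)+\int_\tau^TV\zeta^2dt.
\end{equation}
Let $I^*$ be the infimum over all schedules. The cost does not change if the atom $\Sigma(\tau)\delta_\tau$ is added to $\mu$. Nor does it change if $\mu$ is then continued by $\zeta^2dt$ up to a larger $\tau$.

\begin{theorem}\label{t1}
Assume \emph{(H2)}. For every $\xi\in L^2(\mathcal F_T)$,
\begin{equation}\label{values}
\frac12(v_0+I^*)\le\mathcal V(\xi)\le\Vp(\xi)=\frac12\Big(v_0+\int_0^TV\zeta^2dt\Big),
\end{equation}
and $\Vp(\xi)$ is attained. Under \emph{(G)}, $\mathcal V(\xi)=\frac12(v_0+I^*)$, and this infimum is approached by silent policies in which $u_0$ is an affine functional of $W_0$.
\end{theorem}

We prove the theorem through four lemmas. The first applies to all policies and all targets.

\begin{lemma}\label{l3}
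Given a policy, let $m_t=\E[\xi|\mathcal G_t]$ and $\mu((0,t])=\mathrm{Var}(m_t)$. Then
$$2\bar J_0(\pi)\ge v_0+\limsup_{\tau\uparrow T}I\big(\tau,\mu|_{(0,\tau]}\big).$$
\end{lemma}
{\it Proof.} Here $\Sigma(t)=\E(M_t-m_t)^2\ge0$, so these pairs are schedules. Let $\hat u$ be the $\mathbb G$-optional projection of $u_0$, and put $\tilde u=u_0-\hat u$. Then $\E u_0^2=\E\hat u^2+\E\tilde u^2$ for a.e.\ $t$.

\emph{Step 1: covariances.} The process
$$Z_t=x_0(t)-x_0(0)-\int_0^t(A_0x_0+B_0\hat u)dv=\int_0^tz_0\,dW_0+B_0\int_0^t\tilde u\,dv$$
is a continuous square-integrable $\mathbb G$-martingale. Its quadratic variation gives $\E Z_t^2=\int_0^tn\,dv$, where $n=\E z_0^2$. By It\^o's formula in $\mathbb F$ and $\E[\tilde um]=0$,
$$\E[Z_tm_t]=\E[Z_tM_t]=\int_0^tc\,dv,\qquad c=\E[z_0\chi]+B_0\E[\tilde u(M-m)].$$
Consequently, for a.e.\ $t$,
\begin{equation}\label{cov}
c^2\le nq,\qquad |c|\le\zeta\sqrt n+|B_0|\big(\Sigma\,\E\tilde u^2\big)^{1/2}.
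\end{equation}
The first inequality is the Cauchy--Schwarz inequality for the increments of $Z$ and $m$, followed by Lebesgue differentiation.

\emph{Step 2: splitting by the date of publication.} Fix a partition $0=t_0<\dots<t_l=\tau<T$, and put $\Delta_j=\E[\,\cdot\,|\mathcal G_{t_j}]-\E[\,\cdot\,|\mathcal G_{t_{j-1}}]$. The operators $\E,\Delta_1,\dots,\Delta_l$ are mutually orthogonal projections in $L^2$.

The triple $(\E x_0,\E\bar x,\E\hat u)$ solves \eqref{det} on $[0,T]$ with data $(x_0(0),x,\E\xi)$. For $t\ge t_j$ we have $\Delta_j(Z_t-Z_{t_j})=0$ and $\Delta_j\E[\bar x(T)|\mathcal G_t]=\Delta_j\bar x(T)$. So $(\Delta_jx_0,\Delta_j\bar x,\Delta_j\hat u)$ solves \eqref{det} on $[t_j,T]$ almost surely, with terminal value $m_{t_j}-m_{t_{j-1}}$. Bessel's inequality yields
$$2\bar J_0\ge v_0+\sum_j\E\Psi_{t_j}\big(\Delta_jx_0(t_j),\Delta_j\bar x(t_j),m_{t_j}-m_{t_{j-1}}\big)+R_0\int_0^T\E\tilde u^2dt.$$
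Both $\Delta_jx_0(t_j)-(Z_{t_j}-Z_{t_{j-1}})$ and $\Delta_j\bar x(t_j)$ have the form $\Delta_j\int_{t_{j-1}}^{t_j}f\,dt$, with a fixed square-integrable process $f$. The sums of their second moments therefore tend to zero with the mesh. Since $\Psi$ is continuous on $[0,\tau]$, we obtain
\begin{equation}\label{lb}
2\bar J_0\ge v_0+\int_{(0,\tau]}U\,d\mu+\int_0^\tau\big[Kn-2Kgc+R_0\E\tilde u^2\big]dt.
\end{equation}

\emph{Step 3: the integrand.} By \eqref{cov} we can write $n=z^2$ and $|c|=zr$, with $z\ge0$ and $0\le r\le\sqrt q$. Put $\rho=b_0K\Sigma$. If $\rho>0$, then \eqref{cov} gives $R_0\E\tilde u^2\ge Kz^2(r-\zeta)_+^2/\rho$. The last integrand in \eqref{lb} is thus at least
$$Kz^2\Big(1+\frac{(r-\zeta)_+^2}{\rho}\Big)-2K|g|zr\ge-Kg^2\frac{\rho r^2}{\rho+(r-\zeta)_+^2}\ge-Kg^2h_t(\rho,q).$$
If $\rho=0$, we may take $r\le\zeta$ by \eqref{cov}, and the integrand is at least $-Kg^2r^2\ge-Kg^2h_t(0,q)$.

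\emph{Step 4: the end of the horizon.} By \eqref{major},
$$M_\tau-e^{A_0(T-\tau)}x_0(\tau)=\E\Big[\int_\tau^Te^{A_0(T-t)}B_0u_0\,dt\Big|\mathcal F_\tau\Big].$$
Since $x_0(\tau)$ is $\mathcal G_\tau$-measurable and $m_\tau$ is the best such approximation of $M_\tau$,
$$\Sigma(\tau)\le C(T-\tau)\,\E\int_\tau^Tu_0^2dt=o(T-\tau).$$
By \eqref{near}, the last two terms of \eqref{I} vanish as $\tau\uparrow T$. \hfill $\Box$\\

For upper bounds we superpose deterministic minimizers. Let $(x_0^\circ,\bar x^\circ,u^\circ)$ attain $v_0$.

\begin{lemma}\label{l4}
Let $Y$ be a continuous $\mathbb G$-martingale with $\E Y_t^2=\int_0^t\nu\,ds<\infty$. Let $z,r$ be bounded measurable functions with $\int_0^T\Phi_s(z,r)\nu\,ds<\infty$, and let $(x_0^s,\bar x^s,u^s)$ attain $\Phi_s(z(s),r(s))$. Define
\begin{equation}\label{sup}
(x_0,\bar x,\hat u)(t)=(x_0^\circ,\bar x^\circ,u^\circ)(t)+\int_0^t(x_0^s,\bar x^s,u^s)(t)\,dY_s.
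\end{equation}
Then \eqref{mf} holds, and
$$dx_0=(A_0x_0+B_0\hat u)dt+z\,dY,\qquad x_0(T)=\E\xi+\int_0^Tr\,dY,$$
$$\E\int_0^T\big[Q_0(x_0-\bar x)^2+R_0\hat u^2\big]dt+H_0x_0^2(0)=v_0+\int_0^T\Phi_s(z,r)\nu\,ds.$$
\end{lemma}
{\it Proof.} We have $\|x_0^s\|_\infty^2+\|\bar x^s\|_\infty^2+\|u^s\|_{L^2}^2\le C(r^2+\Phi_s(z,r))$, so the stochastic Fubini theorem applies. The equations follow from \eqref{det}, from $\bar x^s(s)=0$, and from
$$\E[\bar x(T)|\mathcal G_t]=\bar x^\circ(T)+\int_0^t\bar x^s(T)dY_s.$$
The cost follows from It\^o's isometry. \hfill $\Box$\\

Now assume (G). Given bounded measurable functions $z,r$ on $[0,T]$, put $\Sigma(t)=\int_0^t(\zeta^2-r^2)dv$ and $\mathcal E=\{t:r(t)\ne0\}$. Call $(z,r)$ \emph{regular} if there are $0<\delta<\tau<T$ such that
\begin{description}
\item[(R1)] $r=0$ on $[0,\delta]$, $\Sigma>0$ on $(0,\tau)$, $\Sigma(\tau)=0$, and $(z,r)=(g\zeta,\zeta)$ on $[\tau,T]$;
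\item[(R2)] $z=0$ outside $\mathcal E$, $\inf_{\mathcal E}|z|>0$, and $(r-\zeta)^2/\Sigma$ is bounded on $\mathcal E\cap(0,\tau)$.
\end{description}
Its cost is defined by
$$\mathcal I(z,r)=\int_0^\tau L_t(z,r,\Sigma)dt+\int_\tau^TV\zeta^2dt,\qquad L_t(z,r,\Sigma)=\Phi_t(z,r)+\frac{z^2(r-\zeta)^2}{b_0\Sigma}.$$
The next construction uses a hidden drift proportional to the filtering error, as in the insider trading models of Kyle \cite{Ky} and of Back and Pedersen \cite{BP}. The filtration is identified by a Volterra argument, as in Hitsuda \cite{Hi}.

\begin{lemma}\label{l5}
Under \emph{(G)}, for every regular pair there is a silent policy $\pi$, affine in $W_0$, with $2\bar J_0(\pi)=v_0+\mathcal I(z,r)$.
\end{lemma}
{\it Proof.} On $[0,\tau)$ let $\gamma=(r-\zeta)/\Sigma$ on $\mathcal E$ and $\gamma=0$ elsewhere. This function is bounded on compact subsets of $[0,\tau)$. Solve
$$d\eta=(\zeta-r)dW_0-r\gamma\eta\,dt,\qquad\eta_0=0,$$
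and set $\gamma=\eta=0$ on $[\tau,T]$. Both $\E\eta^2$ and $\Sigma$ solve $\dot f=(\zeta-r)^2-2r\gamma f$, $f(0)=0$, on $[0,\tau)$. Hence $\E\eta^2=\Sigma$. By (R2), $\E\int_0^T\gamma^2\eta^2dt<\infty$, so
$$Y_t=\int_0^t\mathbf 1_{\mathcal E}\,dW_0+\int_0^t\gamma\eta\,dv$$
is a continuous Gaussian process on $[0,T]$. The identity $\eta_t=\int_0^t\zeta\,dW_0-\int_0^tr\,dY$ holds for $t<\tau$. It extends to $t=\tau$ because $\Sigma(\tau)=0$, and to $t>\tau$ by (R1). In particular,
\begin{equation}\label{target}
\xi=\E\xi+\int_0^Tr\,dY.
\end{equation}

For $t<\tau$,
$$\frac d{dt}\E[\eta_tY_t]=\mathbf 1_{\mathcal E}(\zeta-r)+\gamma\Sigma-r\gamma\E[\eta_tY_t]=-r\gamma\E[\eta_tY_t],$$
so $\E[\eta_tY_t]=0$. For fixed $s$, the function $t\mapsto\E[\eta_tY_s]$ solves the same homogeneous equation on $[s,\tau)$, so it also vanishes. By joint Gaussianity, $\eta_t$ is independent of $\{Y_s:s\le t\}$. Thus $Y$ is a martingale in its own augmented filtration $\mathbb G$, with $\nu=\mathbf 1_{\mathcal E}$.

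Apply Lemma \ref{l4} and put
$$u_0=\hat u+B_0^{-1}z\gamma\eta,\qquad z_0=z.$$
By \eqref{target}, $(x_0,z_0)$ solves \eqref{major}. The two terms of $u_0(t)$ are orthogonal. The second contributes $z^2(r-\zeta)^2/(b_0\Sigma)$ to $R_0\E u_0^2$ on $(0,\tau)$. This gives the stated cost.

It remains to show that $x_0$ generates $\mathbb G$. Put $X=x_0-x_0^\circ$, and let $G(v,s)=\dot x_0^s(v)/z(s)$ for $s\in\mathcal E$, $s<v$, and $G=0$ otherwise. This kernel is square integrable. For $\varphi\in L^2(0,t)$,
$$\int_0^t\varphi\,dX=\int_0^t\Big(\varphi(s)+\int_s^tG(v,s)\varphi(v)dv\Big)z(s)\,dY_s.$$
A Volterra equation of the second kind with an $L^2$ kernel is solvable for every $L^2$ right-hand side. We may therefore choose $\varphi$ so that the bracket equals $1/z$ on $\mathcal E\cap(0,t)$. Then $Y_t=\int_0^t\varphi\,dX$, which is an $L^2$ limit of linear combinations of the $X_s$, $s\le t$. \hfill $\Box$

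\begin{lemma}\label{l6}
Under \emph{(G)}, the infimum of $\mathcal I$ over regular pairs is at most $I^*$.
\end{lemma}
{\it Proof.} Fix a schedule $(\tau,\mu)$, and enlarge $\tau$ so that $g\ge1/2$ on $[\tau,T]$. Each step below changes the cost by an arbitrarily small amount.

\emph{Step 1: smoothing.} By dominated convergence, $I(\tau,\mu_j)\to I(\tau,\mu)$ for schedules such that $\mu_j\to\mu$ weakly on $[0,\tau]$ and $q_j\to q$ a.e. First replace $\mu$ by $(1-\delta)\mathbf 1_{(\delta,\tau]}\mu$ with $\delta$ small. Then $\Sigma(t)\ge\delta\int_0^t\zeta^2dv$. Next average the measure over the cells of a fine dyadic partition of $(\delta,\tau]$. The resulting densities converge a.e.\ to the density of its absolutely continuous part, and $\Sigma$ is unchanged at the grid points. We may thus assume that $\mu=q\,dt$, that $q$ is bounded and vanishes on $[0,\delta]$, and that $\inf_{[\delta,\tau]}\Sigma>0$.

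\emph{Step 2: switching.} Fix $\varepsilon\in(0,1)$. For each $t\in(\delta,\tau]$ we choose a mixture of two values of $(z,r)$. Write $\rho=b_0K\Sigma$ and $h=h_t(\rho,q)$.

If $q\le\zeta^2$, give weight $q/\zeta^2$ to $(g\zeta,\zeta)$ and the remaining weight to $(0,0)$. The mean of $r^2$ is $q$, and the mean of $L_t$ is $Vq=Uq-Kg^2h$.

If $q>\zeta^2$, put
$$\hat r=\min\{\sqrt q,\ \zeta+\rho/\zeta\},\qquad\hat z=\frac{g\rho\hat r}{\rho+(\hat r-\zeta)^2},\qquad r_\varepsilon=\Big(\hat r^2+\frac{q-\hat r^2}{\varepsilon}\Big)^{1/2}.$$
Then $L_t(\hat z,\hat r,\Sigma)=U\hat r^2-Kg^2h$. Give weight $1-\varepsilon$ to $(\hat z,\hat r)$ and weight $\varepsilon$ to $(0,r_\varepsilon)$. The mean of $r^2$ is $q$, and the mean of $L_t$ is $Uq-(1-\varepsilon)Kg^2h$.

Every measurable function with values in $[0,1]$ is a weak-$*$ limit of indicator functions. Switching between the two values on the corresponding sets gives uniformly bounded pairs $(z_j,r_j)$, zero on $[0,\delta]$, with $r_j^2\to q$ weakly-$*$. Hence $\Sigma_j\to\Sigma$ uniformly. As $\Sigma$ is bounded away from zero on $[\delta,\tau]$,
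$$\lim_j\int_0^\tau L_t(z_j,r_j,\Sigma_j)dt=\int_0^\tau(Uq-Kg^2h)dt+O(\varepsilon).$$
Fix a large $j$ and drop the index.

\emph{Step 3: the final release.} On $(\tau,\tau+\varepsilon')$ take
$$z=0,\qquad\Sigma(t)=\Sigma(\tau)\Big(1-\frac{t-\tau}{\varepsilon'}\Big)^2,\qquad r=(\zeta^2-\dot\Sigma)^{1/2},$$
and use $(g\zeta,\zeta)$ afterwards. The cost $\int Ur^2dt$ of this interval tends to $U(\tau)\Sigma(\tau)$ as $\varepsilon'\downarrow0$. For fixed $\varepsilon'$, the ratio $(r-\zeta)^2/\Sigma\le\dot\Sigma^2/(4\zeta^2\Sigma)$ is bounded on it.

\emph{Step 4: a nonzero signal.} Wherever $r\ne0$ and $|z|<\varepsilon''$, replace $z$ by $\varepsilon''$. For small $\varepsilon''$ this leaves $[\tau+\varepsilon',T]$ untouched, and it changes the cost by $O(\varepsilon'')$. The resulting pair is regular. \hfill $\Box$\\

\emph{Proof of Theorem} \ref{t1}: Lemma \ref{l3} gives the first inequality in \eqref{values}, and the second is trivial. If $\mathbb G=\mathbb F$, then $\mu=\zeta^2dt$ and $I(\tau,\mu)=\int_0^TV\zeta^2dt$. Lemma \ref{l3} therefore bounds $\Vp$ from below by the stated value. Lemma \ref{l4}, with $Y=M-\E\xi$ and $(z,r)=(g,1)$, attains it. The last assertion follows from Lemmas \ref{l5} and \ref{l6}. \hfill $\Box$

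\begin{remark}\emph{The proof exhibits three regimes. If $q\le\zeta^2$, part of the current news is withheld. If $\zeta<\sqrt q\le\zeta+\rho/\zeta$, old news is leaked through the hidden drift, and the state reacts to it. Any release beyond this rate is in effect an announcement, to which the state does not react. A silent policy encodes it in fluctuations of vanishing size, a device that goes back to Bismut \cite{Bi}.}\end{remark}

\section{The Critical Horizon}

We now state the main result.

\begin{theorem}\label{t2}
Under \emph{(H2)}, the following statements are equivalent.
\begin{description}
\item[(a)] $\mathcal V(\xi)=\Vp(\xi)$ for every $\xi\in L^2(\mathcal F_T)$.
\item[(b)] $\mathcal V(\xi)=\Vp(\xi)$ for some $\xi$ satisfying \emph{(G)}.
\item[(c)] There is a nondecreasing function $\Lambda$ on $(0,T)$ such that
\begin{equation}\label{ric}
V\le\Lambda\le U,\qquad g^2\dot\Lambda\ge b_0(\Lambda-V)^2\quad\text{a.e.}
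\end{equation}
\end{description}
Moreover, there is $T^*\in(0,\infty]$, depending only on $A_0,B_0,Q_0,R_0,A,D,\alpha$ and $bH$, such that these statements hold if and only if $T\le T^*$.
\end{theorem}

The proof rests on the marginal cost of releasing a small secret held at time $s$:
\begin{equation}\label{Gamma}
\Gamma(s)=\inf_{\tau,\theta}\Big\{\int_s^\tau S\Big(\theta V+\frac{\theta^2g^2}{4b_0}\Big)dt+S(\tau)U(\tau)\Big\},\qquad S(t)=e^{-\int_s^t\theta}.
\end{equation}
The infimum is over $\tau\in[s,T)$ and bounded measurable $\theta\ge0$. Clearly $0\le\Gamma\le U$.

\begin{lemma}\label{l7}
If \emph{(b)} holds, then $\Gamma\ge V$ on $(0,T)$.
\end{lemma}
{\it Proof.} Suppose that $s\in(0,T)$ and that some $(\tau,\theta)$ gives a value $\Gamma_1<V(s)$ in \eqref{Gamma}. Choose $\delta\in(0,s)$ such that the mean $V_1$ of $V$ over $[s-\delta,s]$ exceeds $\Gamma_1$. Extend $S$ to $[0,s]$ by $S(t)=(t-s+\delta)_+/\delta$. For small $\varepsilon>0$, the density $q=\zeta^2-\varepsilon\dot S$ is positive by (G), and it defines a schedule with $\Sigma=\varepsilon S$.

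On $[0,s]$ we have $q\le\zeta^2$, so $h=q$. On $[s,\tau]$ we take $r=\sqrt q$ in \eqref{h} and use $\sqrt q-\zeta\le\varepsilon\theta S/(2\zeta)$. This gives
$$Kg^2(q-h)\le g^2q\,\frac{(\sqrt q-\zeta)^2}{b_0\varepsilon S}\le\varepsilon\,\frac{q}{\zeta^2}\,\frac{\theta^2g^2S}{4b_0}.$$
Therefore
\begin{align*}
I(\tau,q\,dt)-\int_0^TV\zeta^2dt&=-\varepsilon\int_0^\tau V\dot S\,dt+\int_0^\tau Kg^2(q-h)dt+\varepsilon S(\tau)U(\tau)\\
&\le\varepsilon(\Gamma_1-V_1)+O(\varepsilon^2).
\end{align*}
This is negative for small $\varepsilon$, which contradicts (b) by Theorem \ref{t1}. \hfill $\Box$

\begin{lemma}\label{l8}
If $\Gamma\ge V$ on $(0,T)$, then \emph{(c)} holds with $\Lambda=\Gamma$.
\end{lemma}
{\it Proof.} For $s<s'<T$ and a constant $\theta\ge0$, concatenation of controls gives
$$\Gamma(s)\le\int_s^{s'}e^{-\theta(t-s)}\Big(\theta V+\frac{\theta^2g^2}{4b_0}\Big)dt+e^{-\theta(s'-s)}\Gamma(s').$$
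With $\theta=0$ this shows that $\Gamma$ is nondecreasing. At a point of differentiability it yields
$$\dot\Gamma\ge\theta(\Gamma-V)-\frac{\theta^2g^2}{4b_0}\qquad\text{for all }\theta\ge0.$$
If $g\ne0$ there, take $\theta=2b_0(\Gamma-V)/g^2$. If $g=0$, then $V=\Gamma=U$ and there is nothing to prove. \hfill $\Box$

\begin{lemma}\label{l9}
If \emph{(c)} holds, then $I(\tau,\mu)\ge\int_0^TV\zeta^2dt$ for every target and every schedule.
\end{lemma}
{\it Proof.} We first show that, for $\vartheta\in[0,1]$,
\begin{equation}\label{tangent}
h_t(\rho,q)\le(1-\vartheta)q+\vartheta\zeta^2+\vartheta^2\rho.
\end{equation}
This is clear if $\rho=0$, or if the maximum in \eqref{h} is reached at some $r\le\zeta$. For $\rho>0$ and $\zeta<r\le\sqrt q$, convexity of the square gives
$$\frac{\rho r^2}{\rho+(r-\zeta)^2}=\min_{\omega\in\mathbb R}\big\{((1-\omega)r+\omega\zeta)^2+\omega^2\rho\big\}\le(1-\vartheta)r^2+\vartheta\zeta^2+\vartheta^2\rho.$$
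This proves \eqref{tangent}.

We may assume that $\Sigma(\tau)=0$. Since $V$ and $U$ are continuous, we may also take $\Lambda$ left continuous. Put $\vartheta=(\Lambda-V)/(Kg^2)$, with $\vartheta=0$ where $g=0$. By \eqref{ric}, $\vartheta\in[0,1]$ and $Kg^2\vartheta^2\,b_0K\Sigma\le\dot\Lambda\Sigma$ a.e. Hence \eqref{tangent} gives
$$Uq-Kg^2h\ge V\zeta^2+\Lambda(q-\zeta^2)-\dot\Lambda\Sigma.$$
Use $U\ge\Lambda$ on the singular part of $\mu$, and then Fubini's theorem:
\begin{align*}
I(\tau,\mu)-\int_0^TV\zeta^2dt&\ge\int_{(0,\tau]}\Lambda\,(d\mu-\zeta^2dt)-\int_0^\tau\Sigma\dot\Lambda\,dt\\
&=\int_{(0,\tau)}\Sigma\,d\Lambda-\int_0^\tau\Sigma\dot\Lambda\,dt.
\end{align*}
This is nonnegative because $\Sigma\ge0$ and $\Lambda$ is nondecreasing. \hfill $\Box$\\

\emph{Proof of Theorem} \ref{t2}: Clearly (a) implies (b). By Lemmas \ref{l7} and \ref{l8}, (b) implies $\Gamma\ge V$ on $(0,T)$, which implies (c). By Lemma \ref{l9} and \eqref{values}, (c) implies (a). So all three statements are equivalent to $\Gamma\ge V$ on $(0,T)$.

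The difference $\Gamma(s)-V(s)$ depends only on $T-s$ and the listed coefficients. Let $T^*$ be the infimum of the values of $T-s$ at which it is negative, with $\inf\emptyset=\infty$. The statements then hold exactly when $T\le T^*$. Finally, by \eqref{near}, the function $\Lambda(t)=CT+t$ satisfies \eqref{ric} when $T$ is small. Hence $T^*>0$. \hfill $\Box$\\

In particular, $T>T^*$ whenever $V(s)>U(t)$ for some $0<s<t<T$. We use this test to show that concealment pays under a simple condition when control is cheap.

\begin{proposition}\label{p1}
\emph{(i)} If $\alpha bHQ_0=0$, then $T^*=\infty$.

\emph{(ii)} If $Q_0>0$ and $0<\alpha<2bH$, then $T^*\to0$ as $R_0\downarrow0$, the other coefficients being fixed.
\end{proposition}
{\it Proof.} In case (i), $\bar J_0$ does not depend on $\mathbb G$, either because $Q_0=0$ or by Lemma \ref{l1}.

For (ii), fix $s<T$ and put
$$\delta=(b_0Q_0)^{-1/2},\qquad\phi(t)=e^{(a+\alpha)(T-t)},\qquad\varkappa=\alpha\Big(1+bH\int_s^Te^{A(T-t)}\phi\,dt\Big)^{-1}.$$
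Norms and inner products are those of $L^2(s,T)$. Let $F(T-s)=2\varkappa+\varkappa^2\|\phi\|^2$. We claim that, as $\delta\downarrow0$, both $V(s)/Q_0$ and $U(s)/Q_0$ equal
\begin{equation}\label{exp}
\delta+(\alpha-A_0)\delta^2-F(T-s)\delta^2+o(\delta^2).
\end{equation}

Parametrize \eqref{det}, with $y=0$ and $r=1$, by $w=x_0-\bar x\in H^1(s,T)$. Then $\bar x(T)=\varkappa\langle\phi,w\rangle$ and $B_0u=\dot w+\mathcal Lw$. Here $\mathcal L=(\alpha-A_0)+\mathcal R$, where the linear operator $\mathcal R$ does not depend on $\delta$ and satisfies $\|\mathcal Rw\|_\infty\le C\|w\|_{L^1}$. We must minimize $\|w\|^2+\delta^2\|\dot w+\mathcal Lw\|^2$ subject to $w(T)+\varkappa\langle\phi,w\rangle=1$. For $U$ we also require $w(s)=0$.

Write $w=\beta+\delta f$ with $\beta(t)=e^{-(T-t)/\delta}$, and put $\|f\|_\delta^2=\|f\|^2+\delta^2\|\dot f\|^2$. The terminal constraint becomes
\begin{equation}\label{con}
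f(T)=-\varkappa-\varkappa\langle\phi,f\rangle+O(\delta),
\end{equation}
with an error independent of $f$. We have
$$\delta\dot\beta=\beta,\qquad\|\beta\|^2=\frac\delta2+O(\delta^3),\qquad\langle\beta,\mathcal R\beta\rangle=O(\delta^2),\qquad\langle\beta,f+\delta\dot f\rangle=\delta\big(f(T)-\beta(s)f(s)\big).$$
Also $|f(s)|\le C\delta^{-1/2}\|f\|_\delta$, and $\beta(s)$ is exponentially small. Expanding the squares, the quantity to be minimized is
$$\delta+(\alpha-A_0)\delta^2+\delta^2\Big[2f(T)+\|f\|_\delta^2+O(\sqrt\delta)\big(1+\|f\|_\delta^2\big)\Big].$$
By \eqref{con} and completion of the square, the bracket is at least $-F(T-s)-o(1)$, uniformly in $f$. For the opposite bound take $f=\varkappa\phi+c_1e^{-(t-s)/\delta}+c_2\beta$. The two constraints form a linear system for $(c_1,c_2)$ with bounded right-hand side and with a matrix that tends to the identity. So $c_1,c_2$ are bounded, and the bracket tends to $-F(T-s)$. Since $V\le U$, this proves \eqref{exp}.

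Now $F'(0)=\alpha^2-2\alpha bH<0$. For any $T>0$ we can therefore choose $0<s<t<T$ with $F(T-s)<F(T-t)$. By \eqref{exp}, $V(s)>U(t)$ for all small $R_0$, so $T^*<T$. \hfill $\Box$\\

The gain from concealment need not be small.

\begin{proposition}\label{p2}
Let $T=3$, $\xi=W_0(3)$, $x=A_0=0$, $B_0=R_0=Q_0=B=R=1$, and
$$A=\alpha=\lambda,\qquad D=-2\lambda,\qquad H=e^{-\lambda}.$$
For all large $\lambda$, $\ \mathcal V(\xi)\le2$ and $\Vp(\xi)\ge\lambda/2$.
\end{proposition}
{\it Proof.} Here $v_0=0$ and $\zeta=1$. In \eqref{det} with $y=0$ and $r=1$, put $w=x_0-\bar x$ and $\bar y=\bar x(3)$. Then
\begin{equation}\label{ex}
\dot w=u-\lambda w+e^{\lambda(2-t)}\bar y,\qquad w(3)=1-\bar y,
\end{equation}
and
$$\big(1+(3-s)e^{-\lambda}\big)\bar y=\lambda\int_s^3e^{-\lambda(3-t)}x_0\,dt.$$
If $0\le x_0\le1$, then $0\le\bar y\le1$. For $s=2$, the path $x_0=t-2$ has $0\le w\le2/\lambda$, so $U(2)\le1+4/\lambda^2$. For $s\ge2$ and $\lambda\ge1$, the path $x_0=1$ has $0\le w\le1$, so $V(s)\le1$. By Theorem \ref{t1}, the schedule $\tau=2$, $\mu=0$ gives
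$$2\mathcal V\le2U(2)+\int_2^3V\,dt\le4\qquad\text{for }\lambda\ge3.$$

Now let $s\le1$, and let $J=\|u\|^2+\|w\|^2$ be the cost of any feasible path. Testing \eqref{ex} against a fixed nonzero smooth function that is nonnegative and supported in $(1,3/2)$ gives $|\bar y|\le C\lambda e^{-\lambda/2}\sqrt J$. Next test \eqref{ex} on $[2,3]$ against $\varphi=e^{-\lambda(3-t)}-e^{-\lambda}$, for which $\varphi(2)=0$ and $\dot\varphi-\lambda\varphi=\lambda e^{-\lambda}$. We get
$$1-e^{-\lambda}\le\frac{\|u\|}{\sqrt{2\lambda}}+2|\bar y|+\lambda e^{-\lambda}\|w\|\le(1+o(1))\sqrt{\frac J{2\lambda}}.$$
Thus $V\ge\lambda$ on $[0,1]$ for large $\lambda$, and \eqref{values} gives $\Vp\ge\lambda/2$. \hfill $\Box$

\begin{remark}\emph{A strict gain persists for small $C_0\ne0$. Replacing $u_0$ by $u_0\pm C_0z_0/B_0$ passes between \eqref{major} with and without the term $C_0z_0$, and leaves $x_0$ and $\mathbb G$ unchanged. By the usual $L^2$ estimate for BSDEs, it changes the cost by $O(|C_0|)$ on sets of bounded cost. Hence $\mathcal V$ and $\Vp$ are both continuous at $C_0=0$.}\end{remark}

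\section{$\epsilon$-Nash Equilibrium Analysis}

It remains to connect Problem (\textbf{II}) with Problem (\textbf{I}). Let $P$ be the nonnegative solution of $\dot P+2AP-bP^2+Q=0$, $P(T)=H$. Given a policy, put $k=\bar p-P\bar x$ and consider the decentralized feedback laws
\begin{equation}\label{fb}
\tilde u_i=-BR^{-1}(Px_i+k),\qquad1\le i\le N.
\end{equation}
For a silent policy, $\tilde u_i$ uses only the state of $\mathcal A_i$ and the past of $x_0$.

\begin{definition}
The laws \eqref{fb} form an $\epsilon$-Nash equilibrium of the minor players if no $\mathcal A_i$ can lower $J_i$ by more than $\epsilon$ with an admissible control while the others keep their laws.
\end{definition}

\begin{theorem}\label{t3}
Under \emph{(H1)} and \emph{(H2)}, for each policy $\pi$ the laws \eqref{fb} form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$, where the constant may depend on $\pi$. Under these laws
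$$J_0=\bar J_0(\pi)+c_0/N,$$
with $c_0$ independent of $\pi$ and $N$. Against this response, the supremum of the gain over full disclosure is therefore exactly $\Vp(\xi)-\mathcal V(\xi)$ for every $N$.
\end{theorem}
{\it Proof.} The estimates for the minor players follow those of \cite{HWW}. Suppose that $\mathcal A_i$ uses $u_i$ and the others use \eqref{fb}. Then $y_N=x^{(N)}-\bar x$ satisfies
\begin{equation}\label{yN}
dy_N=\Big[(a-bP)y_N+\frac{Bu_i+bPx_i+bk}N\Big]dt+\frac\sigma N\sum_{j=1}^NdW_j,\qquad y_N(0)=\frac1N\sum_{j=1}^N(x_{j0}-x).
\end{equation}
If $u_i=\tilde u_i$, the fraction in the drift vanishes. Then $y_N$ does not depend on $\pi$, is centered and independent of $W_0$, and has variance proportional to $1/N$. This proves the formula for $J_0$.

For general $u_i$, write $\|u_i\|^2=\E\int_0^Tu_i^2dt$. Gronwall's inequality for \eqref{minor} and \eqref{yN} gives
$$\sup_t\E x_i^2\le C(1+\|u_i\|^2),\qquad\sup_t\E y_N^2\le C(1+\|u_i\|^2)/N.$$
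Let $x_i'$ and $\bar J_i(u_i)$ be the state and cost of $\mathcal A_i$ when $x^{(N)}$ is replaced by $\bar x$. Then $x_i-x_i'$ obeys the same bound as $y_N$, and
\begin{equation}\label{cmp}
|J_i-\bar J_i(u_i)|\le C(1+\|u_i\|^2)/\sqrt N.
\end{equation}

By \eqref{mf}, $k(T)=0$ and
$$dk=\big[(bP-A)k+(Q-DP)\bar x-\alpha Px_0\big]dt+d\mathcal M,$$
where $\mathcal M$ is a square-integrable $\mathbb G$-martingale. By independence it is also a martingale for $\{\mathcal H_t\}$. Under the control $\bar u_i=-BR^{-1}(Px_i'+k)$, the process $p_i=Px_i'+k$ has drift $-Ap_i-Q(x_i'-\bar x)$ and terminal value $Hx_i'(T)$. Integration by parts then shows that the first variation of the convex functional $\bar J_i$ vanishes at $\bar u_i$. So $\bar u_i$ minimizes $\bar J_i$ over all admissible controls.

Gronwall's inequality also gives $\|\tilde u_i-\bar u_i\|=O(1/\sqrt N)$. Hence the cost of $\mathcal A_i$ under \eqref{fb} is $\bar J_i(\bar u_i)+O(1/\sqrt N)$. Since $R>0$, a deviation that lowers this cost has $\|u_i\|\le C$. By \eqref{cmp}, its cost is at least $\bar J_i(\bar u_i)-O(1/\sqrt N)$. \hfill $\Box$

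\section{Conclusion}

A backward major player decides, through its planned control, what its state reveals. In the scalar model with $B_0\ne0$ and $C_0=0$, full disclosure is optimal for all targets exactly when $T\le T^*$. For targets satisfying (G), the value is given by the deterministic problem \eqref{I} on every horizon. We have not shown that this value is attained when $T>T^*$. For other targets we have only the bounds \eqref{values} in that range, and a particular target may still favor disclosure. The criterion for $C_0\ne0$ is also open, since the unobserved sign of $z_0$ then enters the drift and gives the major player a second way to signal.

\end{document}
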